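\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Smax}{S_{\max}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Short Proof of Localized Adaptive Risk Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized adaptive risk control (L-ARC), due to Zecchin and Simeone, calibrates prediction sets online by learning a threshold function in a reproducing kernel Hilbert space. Its main guarantee bounds the risk of the time-averaged threshold under a family of covariate shifts. We give a short, self-contained proof that needs no population minimizer, strong convexity, concentration inequality, or uniform bound on the thresholds. A covariance inequality reduces the claim to marginal risk control, which follows by comparing the threshold with a constant shift of itself. For a kernel bounded by $\kappa$ and a loss bounded by $B$, the proof gives the optimal coefficient $B\sqrt{\kappa/8}$. This implies the published coefficient $\kappa B$ for $\kappa\ge1/8$, and we show that the published coefficient is false for $0<\kappa<1/8$. Two conditions used implicitly in the original proof are made explicit, and neither can be omitted. We also give a short proof of the worst-case guarantee of L-ARC that removes its non-vanishing error term.
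\end{abstract}

\section{Introduction}

Adaptive risk control (ARC) uses the losses of past predictions to decide how large the next prediction set should be \citep{gibbs2021,feldman2022}. Since it tunes a single number, it cannot treat different subpopulations differently. \citet{zecchin2024} addressed this limitation with localized ARC (L-ARC), in which the threshold depends on the input. This paper gives a simpler proof of their main theorem.

\subsection{Adaptive Risk Control}

Let $s(x,y)$ be a non-conformity score on $\cX\times\cY$. A threshold function $g:\cX\to\R$ determines the prediction set
\begin{align}
C(x,g)=\{y\in\cY: s(x,y)\le g(x)\}.
\label{eq:set}
\end{align}
In round $t$, the learner uses a threshold $g_t$ and observes the loss $L_t=\cL(C(X_t,g_t),Y_t)$. ARC uses constant thresholds, which it raises when $L_t$ exceeds a target $\alpha$ and lowers when $L_t$ is below it. For arbitrary data, the aim is to keep the average of the $L_t$ close to $\alpha$. For i.i.d.\ data, one also wants to control the \emph{marginal risk}
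\begin{align}
R(g)=\E_{X,Y}[\cL(C(X,g),Y)],
\end{align}
where $(X,Y)\sim P_{XY}$ is an independent test pair.

\subsection{Marginal and Localized Risk}

Following \citet{gibbs2023}, one can emphasize part of the input space with a weight $w\ge0$ and consider the \emph{localized risk}
\begin{align}
R_w(g)=\frac{\E_{X,Y}[w(X)\cL(C(X,g),Y)]}{\E[w(X)]}.
\end{align}
Let $\cH$ be a reproducing kernel Hilbert space (RKHS) whose kernel is bounded by $\kappa$, and let the loss be bounded by $B$. Theorem~1 of \citet{zecchin2024} concerns the average $\bar g_T=T^{-1}\sum_{t=1}^Tg_t$ of the L-ARC thresholds. For weights $w=f_w+c_w$ with $f_w\in\cH$ and $c_w\in\R$, it asserts that
\begin{align}
\limsup_{T\to\infty}R_w(\bar g_T)\stackrel{p}{\le}\alpha+\kappa B\,\frac{\norm{f_w}_{\cH}}{\E[w(X)]}.
\label{eq:original}
\end{align}
That is, the probability of exceeding the right-hand side by any fixed positive amount tends to zero.

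The original proof, which is the only one we know, shows that $\bar g_T$ converges to the minimizer of a population objective. It computes an operator Hessian to argue for strong convexity, and it bounds the thresholds uniformly in time. It then combines a kernel regret bound \citep{kivinen2004}, Hoeffding's inequality, and an online-to-batch theorem \citep{cesa2004}. The risk bound is finally obtained from the optimality conditions at the minimizer.

\subsection{Localized Risk Control from Marginal Risk Control}

We show that convergence of $\bar g_T$ is not needed. Our proof has three steps.
\begin{itemize}
\item The difference $R_w(g)-R(g)$ is a normalized covariance, which is at most $B\sqrt{\kappa/8}\,\norm{f_w}_{\cH}/\E[w(X)]$ for \emph{every} threshold $g$. Only the marginal risk remains to be controlled.
\item L-ARC is a stochastic subgradient method for a convex potential. Telescoping one squared distance shows that the potential of $\bar g_T$ approaches its infimum.
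\item If $R(g+h)>\alpha$ for a constant $h>0$, then passing from $g$ to $g+h$ lowers the potential by at least $h(R(g+h)-\alpha)$. This quantity must be small when the potential is near its infimum.
\end{itemize}
Section~\ref{sec:larc} states the guarantees, and Appendix~\ref{app:stat} contains the complete proof just outlined. Our statement corrects the coefficient in \eqref{eq:original} for small $\kappa$ and records two conditions that the original proof uses implicitly. Sections~\ref{sec:stat} and~\ref{sec:examples} show why these corrections are needed.

\section{Localized Adaptive Risk Control}
\label{sec:larc}

\subsection{Setting}

Let $k$ be the kernel of $\cH$. We represent a threshold $g=f+c$ by the pair $(f,c)\in\cH\times\R$, with squared norm $\norm{g}^2=\norm{f}_{\cH}^2+c^2$. A real number also denotes the corresponding constant threshold. The class of weights is
\begin{align}
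\cW=\{w=f_w+c_w:\ f_w\in\cH,\ c_w\in\R,\ w\ge0,\ \E[w(X)]>0\}.
\end{align}
The conditional risk at threshold value $u\in\R$ is
\begin{align}
r(x,u)=\E[\cL(C(x,u),Y)\mid X=x],
\end{align}
so that $R(g)=\E_X[r(X,g(X))]$. Measurability is assumed throughout.

\subsection{L-ARC}

Fix $\lambda>0$ and step sizes $\eta_t=\eta_1t^{-1/2}$ with $0<\eta_1\le1/\lambda$. Starting from $f_1=0$ and $c_1=0$, L-ARC forms $g_t=f_t+c_t$ by
\begin{align}
c_{t+1}&=c_t+\eta_t(L_t-\alpha),\label{eq:c}\\
f_{t+1}&=(1-\lambda\eta_t)f_t+\eta_t(L_t-\alpha)k(X_t,\cdot).\label{eq:f}
\end{align}
The theorems below hold for every such choice of $\lambda$ and $\eta_1$.

\subsection{Theoretical Guarantees}

The following conditions are contained in Assumptions~1--3 of \citet{zecchin2024}.

\begin{assumption}[Bounded kernel]\label{ass:kernel}
The kernel takes values in $[0,\kappa]$.
\end{assumption}

\begin{assumption}[Bounded scores]\label{ass:score}
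The score takes values in $[0,\Smax]$.
\end{assumption}

\begin{assumption}[Bounded and monotone loss]\label{ass:loss}
If $C'\subseteq C\subseteq\cY$, then $0\le\cL(C,y)\le\cL(C',y)\le B$ for all $y$.
\end{assumption}

\subsubsection{Statistical Localized Risk Control}
\label{sec:stat}

\begin{assumption}[Attainable target]\label{ass:target}
$\E[\cL(\cY,Y)]\le\alpha$.
\end{assumption}

\begin{assumption}[Continuous conditional risk]\label{ass:cont}
For almost every $x$, the function $r(x,\cdot)$ is continuous.
\end{assumption}

\begin{theorem}\label{th:stat}
Let the data be i.i.d.\ from $P_{XY}$. Under Assumptions~\ref{ass:kernel}--\ref{ass:cont}, there are random variables $\varepsilon_T\ge0$ with $\E[\varepsilon_T]\to0$ such that, simultaneously for all $w\in\cW$,
\begin{align}
R_w(\bar g_T)\le\alpha+B\sqrt{\frac{\kappa}{8}}\,\frac{\norm{f_w}_{\cH}}{\E[w(X)]}+\varepsilon_T.
\label{eq:main}
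\end{align}
Without Assumption~\ref{ass:cont}, the same conclusion holds for $\bar g_T+h$ in place of $\bar g_T$, for each fixed $h>0$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:stat}.
\end{proof}

By Markov's inequality, \eqref{eq:main} implies \eqref{eq:original} when $\kappa\ge1/8$ or $\kappa=0$. For every other $\kappa$, Section~\ref{sec:sharp} gives a counterexample to \eqref{eq:original}. The discrepancy arises in the last step of the original proof, where the norm bound invoked gives $\sqrt\kappa B$ rather than $\kappa B$. Our coefficient is smaller than $\sqrt\kappa B$ for all $\kappa>0$.

Theorem~\ref{th:stat} dispenses with the original requirements that the conditional risk be strictly decreasing and that the kernel be stationary, Lipschitz, and vanishing at infinity. Assumptions~\ref{ass:target} and~\ref{ass:cont} are not in the original statement, but its proof uses stronger forms of both.
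\begin{itemize}
\item The proof of Proposition~3 of \citet{zecchin2024} uses $\cL(\cY,y)\le\alpha\le\cL(\emptyset,y)$, which implies Assumption~\ref{ass:target}. That assumption is necessary: take $w=1$ in \eqref{eq:original} and note that $R(g)\ge\E[\cL(\cY,Y)]$ for every $g$.
\item The original statement assumes that the loss is left-continuous in the threshold, while its proof differentiates the loss in the threshold. For losses that are continuous along decreasing sequences of sets, right-continuity follows from \eqref{eq:set}, so left-continuity already implies Assumption~\ref{ass:cont}. For general losses, left-continuity is insufficient (Section~\ref{sec:jump}).
\end{itemize}
Assumption~\ref{ass:cont} also covers the miscoverage loss $\mathbf 1\{y\notin C\}$, which is not left-continuous, whenever the conditional law of $s(X,Y)$ has no atoms.

\subsubsection{Worst-Case Deterministic Long-Term Risk Control}

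\begin{theorem}\label{th:det}
Let Assumptions~\ref{ass:kernel}--\ref{ass:loss} hold, with $k(x,x')=\tilde k(\norm{x-x'})$ for a $\rho$-Lipschitz function $\tilde k$. Consider any data sequence with $\norm{X_t}\le D$ and $\cL(\cY,Y_t)\le\alpha\le\cL(\emptyset,Y_t)$ for all $t$. Set $\delta=\min\{\kappa,2\rho D\}$. Then, for every $T\ge1$,
\begin{align}
\left|\frac1T\sum_{t=1}^TL_t-\alpha\right|\le\frac1{\sqrt T}\left(\frac{\Smax}{\eta_1}+\frac{2B\delta}{\eta_1\lambda}+2B(\kappa+1)\right).
\label{eq:det}
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:det}.
\end{proof}

The condition on the losses of $\cY$ and $\emptyset$ is again the one used in the original proof. Since $2\delta\le4\sqrt{\rho\kappa D}$, each term of \eqref{eq:det} is at most its counterpart in Theorem~2 of \citet{zecchin2024}, where the initial step size is written $\eta_0$. The additional term $\kappa B$ in that theorem is absent here. Thus the average loss converges to $\alpha$ for every $\kappa$.

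\section{Examples}
\label{sec:examples}

The examples in this section justify the corrections to the statement and are not used in the proofs. In both, $\cX=\R$, $\cY=[0,1]$, $s(x,y)=y$, $B=1$, and $k(x,x')=\kappa(1-|x-x'|)_+$. Write $m(C)=\sup(C\cup\{0\})$, so that $m(C(x,u))$ is $u$ clipped to $[0,1]$.

Both examples satisfy the five assumptions of \citet{zecchin2024}, as well as $\cL(\cY,y)=0$ and $\cL(\emptyset,y)=1$. We read their strict monotonicity assumption as applying to thresholds in $[0,\Smax]$, since the prediction set is constant on either side of that interval.

\subsection{Optimality of the Coefficient}
\label{sec:sharp}

Fix $\kappa>0$ and an integer $n\ge1$. Let $X$ be uniform on $\{0,1\}$, let $Y=X$, and take
\[
\cL(C,y)=y\,(1-m(C)^n)+(1-y)(1-m(C))^n,\qquad\alpha=\tfrac12,\qquad\lambda=8\kappa.
\]
The weight $w=\frac12+\frac1{2\kappa}(k(1,\cdot)-k(0,\cdot))$ is non-negative, with $w(0)=0$ and $w(1)=1$. It satisfies
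\[
R_w(g)=r(1,g(1)),\qquad \norm{f_w}_{\cH}/\E[w(X)]=\sqrt{2/\kappa}.
\]
The norm bound \eqref{eq:norm} in Appendix~\ref{app:stat} gives $|f_t(x)|\le\kappa/\lambda=1/8$, and hence $|\bar g_T(1)-\bar g_T(0)|\le1/4$. If $\bar g_T(1)\le3/4$, then $R_w(\bar g_T)\ge1-(3/4)^n$. Otherwise $\bar g_T(0)\ge1/2$, and
\[
R_w(\bar g_T)=2R(\bar g_T)-r(0,\bar g_T(0))\ge2R(\bar g_T)-2^{-n}.
\]
By \eqref{eq:marginal}, $R(\bar g_T)\to1/2$ in probability, so $R_w(\bar g_T)\ge1-(3/4)^n-o_p(1)$. Any coefficient $K$ that can replace $\kappa B$ in \eqref{eq:original} must therefore satisfy $\frac12+K\sqrt{2/\kappa}\ge1-(3/4)^n$ for all $n$. This forces $K\ge\sqrt{\kappa/8}$, which rules out $K=\kappa$ when $\kappa<1/8$.

\subsection{A Left-Continuous Loss with a Jump}
\label{sec:jump}

Let $X=0$, $\kappa=1/8$, and $\alpha=0.9$. Set $\cL(C,y)=1$ if $m(C)=0$, and $\cL(C,y)=0.1(1-m(C))$ otherwise. Induction in \eqref{eq:f} gives $\lambda f_t(0)\ge-\alpha/8$. Hence the deterministic sequence $u_t=g_t(0)$ satisfies
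\[
u_{t+1}-u_t=\eta_t\left(\tfrac98(L_t-\alpha)-\lambda f_t(0)\right)\le\eta_t\left(\tfrac98L_t-0.9\right).
\]
If $u_{t-1}\le0<u_t$, then $u_t\le0.225\,\eta_{t-1}\le0.32\,\eta_t$ and $u_{t+1}\le u_t-0.78\,\eta_t$. Thus $u_t+u_{t+1}<0$. As $u_1=0$, every positive term is followed by a negative term of larger magnitude. Consequently $\bar g_T(0)\le0$ whenever $u_T\le0$, which happens infinitely often. At these times $R(\bar g_T)=1>\alpha$, so \eqref{eq:original} fails for $w=1$.

\section{Related Work}

Online conformal calibration began with \citet{gibbs2021} and was extended to general losses by \citet{feldman2022}. \citet{angelopoulos2024} obtained both adversarial and i.i.d.\ guarantees with decaying step sizes, and \citet{areces2025} obtained conditional guarantees when the conditional quantiles are linear in past data. The closest work is \citet{zecchin2024}. From it we take the algorithm, its interpretation as gradient descent, and the induction behind \eqref{eq:norm}, which is standard in online kernel learning \citep{kivinen2004}.

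The individual tools in our proof are known. The covariance inequality is due to \citet{gruss1935}. The integrated loss is used as an offline objective by \citet{blot2025}. Telescoping squared distances is the classical analysis of subgradient methods \citep{zinkevich2003,nemirovski2009}. The principle that shifting a miscalibrated threshold lowers the pinball loss underlies the work of \citet{jung2023}. \citet{ramalingam2025} also derive i.i.d.\ marginal coverage from regret, for scalar thresholds, by controlling the distance to the true quantile. Our contribution is the reduction of \eqref{eq:original} to marginal control, together with an arrangement of these tools that avoids studying the limit of the thresholds.

The summation by parts in Theorem~\ref{th:det} follows \citet{angelopoulos2024}. That a bounded additive term need not spoil the long-run guarantee of a scalar controller is familiar from \citet{angelopoulos2023}; see also \citet[Appendix~B.3]{yeh2026}. The additional step here is a bound on $c_t$ that retains the dependence on $\rho D$.

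\section{Conclusion and Limitations}

The statistical guarantee of L-ARC follows from three elementary inequalities, and its worst-case guarantee follows from a bound on the intercept alone. Like the original result, Theorem~\ref{th:stat} is asymptotic. Its proof also shows that every predictor with asymptotic marginal risk control satisfies \eqref{eq:main}. A bound of this form therefore does not explain the empirical advantage of L-ARC over ARC. By Section~\ref{sec:sharp}, a smaller coefficient must depend on further information, such as $\alpha$, $\lambda$, or the data distribution.

\appendix

\section{Proof of Theorem~\ref{th:stat}}
\label{app:stat}

We first remove the weights from the problem.

\begin{lemma}\label{lem:cov}
For every threshold $g$ and every $w\in\cW$,
\[
|R_w(g)-R(g)|\le B\sqrt{\frac\kappa8}\,\frac{\norm{f_w}_{\cH}}{\E[w(X)]}.
\]
\end{lemma}
\begin{proof}
Since $0\le k\le\kappa$, we have $\norm{k(x,\cdot)-k(x',\cdot)}_{\cH}^2\le2\kappa$. By the reproducing property, the values of $w$ lie in an interval of length $\sqrt{2\kappa}\norm{f_w}_{\cH}$. The loss lies in an interval of length $B$. A random variable confined to an interval has standard deviation at most half its length, so Cauchy--Schwarz gives
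\[
\E[w(X)]\,|R_w(g)-R(g)|=\bigl|\operatorname{Cov}\bigl(w(X),\cL(C(X,g),Y)\bigr)\bigr|\le\frac{\sqrt{2\kappa}\norm{f_w}_{\cH}}2\cdot\frac B2.\qedhere
\]
\end{proof}

Thus \eqref{eq:main} holds with $\varepsilon_T=(R(\bar g_T)-\alpha)_+$, and its shifted version holds with $\varepsilon_T=(R(\bar g_T+h)-\alpha)_+$. It remains to show that $\E[\varepsilon_T]\to0$. If $\alpha\ge\E[\cL(\emptyset,Y)]$, then $R(g)\le\alpha$ for every $g$ and we are done. We may therefore assume that
\begin{align}
\E[\cL(\cY,Y)]\le\alpha\le\E[\cL(\emptyset,Y)].
\label{eq:ends}
\end{align}
In particular, $\alpha\in[0,B]$.

For $g=f+c$, define the potential
\begin{align}
\Phi(g)=\frac\lambda2\norm{f}_{\cH}^2+\E_X\int_0^{g(X)}\bigl(\alpha-r(X,u)\bigr)\,du.
\end{align}
It is convex, because the integrand is non-decreasing in $u$. It is also bounded below. Indeed, by Assumption~\ref{ass:score} and \eqref{eq:ends}, $\alpha-R(u)$ is non-positive for $u<0$ and non-negative for $u\ge\Smax$. Hence $\Phi(c)=\int_0^c(\alpha-R(u))\,du\ge-B\Smax$ for every constant $c$. Since $|f(x)|\le\sqrt\kappa\norm f_{\cH}$,
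\[
\Phi(f+c)\ge\Phi(c)-B\sqrt\kappa\norm f_{\cH}+\frac\lambda2\norm f_{\cH}^2\ge-B\Smax-\frac{B^2\kappa}{2\lambda}.
\]
We can thus define $\Delta(g)=\Phi(g)-\inf\Phi\ge0$. The infimum need not be attained.

\begin{lemma}\label{lem:descent}
$\E[\Delta(\bar g_T)]\to0$ as $T\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:f}, $\lambda f_{t+1}$ is a convex combination of $\lambda f_t$ and $(L_t-\alpha)k(X_t,\cdot)$. By induction,
\begin{align}
\lambda\norm{f_t}_{\cH}\le B\sqrt\kappa.
\label{eq:norm}
\end{align}
In $\cH\times\R$, the update is $g_{t+1}=g_t-\eta_tv_t$, where
\[
v_t=\bigl(\lambda f_t+(\alpha-L_t)k(X_t,\cdot),\ \alpha-L_t\bigr),\qquad\norm{v_t}^2\le V:=B^2(4\kappa+1).
\]
Fix a deterministic $g=f+c$. Since $(X_t,Y_t)$ is independent of $g_t$,
\begin{align*}
\E[\langle v_t,g_t-g\rangle\mid g_t]
&=\lambda\langle f_t,f_t-f\rangle_{\cH}+\E_X\bigl[\bigl(\alpha-r(X,g_t(X))\bigr)\bigl(g_t(X)-g(X)\bigr)\bigr]\\
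&\ge\Phi(g_t)-\Phi(g).
\end{align*}
Here we used $2\langle f_t,f_t-f\rangle_{\cH}\ge\norm{f_t}_{\cH}^2-\norm f_{\cH}^2$, together with $\psi(b)(b-a)\ge\int_a^b\psi$ for non-decreasing $\psi$ and all $a,b\in\R$. Expanding the square now gives
\[
2\eta_t\bigl(\E[\Delta(g_t)]-\Delta(g)\bigr)\le\E\norm{g_t-g}^2-\E\norm{g_{t+1}-g}^2+\eta_t^2V.
\]
Sum over $t\le T$. Because $\Delta$ is convex and non-negative, $\eta_t\ge\eta_T$, and $g_1=0$,
\[
T\eta_T\,\E[\Delta(\bar g_T)]\le\sum_{t=1}^T\eta_t\E[\Delta(g_t)]\le\Delta(g)\sum_{t=1}^T\eta_t+\frac{\norm g^2}2+\frac V2\sum_{t=1}^T\eta_t^2.
\]
We have $T\eta_T=\eta_1\sqrt T$, $\sum_{t\le T}\eta_t\le2\eta_1\sqrt T$, and $\sum_{t\le T}\eta_t^2\le\eta_1^2(1+\log T)$. Therefore $\limsup_T\E[\Delta(\bar g_T)]\le2\Delta(g)$. Taking the infimum over $g$ proves the claim.
\end{proof}

The last lemma converts a small value of $\Delta$ into risk control.

\begin{lemma}\label{lem:shift}
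For every $g=f+c$ and every $h>0$,
\[
R(g+h)-\frac{\Delta(g)}h\le\alpha\le R(g-h)+\frac{\Delta(g)}h.
\]
\end{lemma}
\begin{proof}
A constant shift leaves $f$ unchanged, and $R(g+u)$ is non-increasing in $u$. Hence, for $b=\pm h$,
\[
-\Delta(g)\le\Phi(g+b)-\Phi(g)=\int_0^b\bigl(\alpha-R(g+u)\bigr)\,du\le b\,\bigl(\alpha-R(g+b)\bigr).\qedhere
\]
\end{proof}

Lemmas~\ref{lem:descent} and~\ref{lem:shift} give $\E[(R(\bar g_T+h)-\alpha)_+]\to0$, which proves the shifted assertion of the theorem.

Now impose Assumption~\ref{ass:cont}. For almost every $x$, the function $r(x,\cdot)$ is continuous and is constant on either side of $[0,\Smax]$, so it is uniformly continuous. By bounded convergence,
\[
\omega(h):=\E_X\Bigl[\sup_{u\in\R}\bigl(r(X,u)-r(X,u+h)\bigr)\Bigr]\longrightarrow0\qquad\text{as }h\downarrow0.
\]
Since $|R(g\pm h)-R(g)|\le\omega(h)$ for every $g$, Lemma~\ref{lem:shift} gives $|R(\bar g_T)-\alpha|\le\omega(h)+\Delta(\bar g_T)/h$. Take expectations, let $T\to\infty$, and then let $h\downarrow0$. By Lemma~\ref{lem:descent},
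\begin{align}
\E\,|R(\bar g_T)-\alpha|\longrightarrow0.
\label{eq:marginal}
\end{align}
Hence $\E[\varepsilon_T]\to0$, as required. \qed

\section{Proof of Theorem~\ref{th:det}}
\label{app:det}

The hypotheses imply $\alpha\in[0,B]$, so $|L_t-\alpha|\le B$. Set
\[
b_t=c_t-\frac{\Smax}2,\qquad M=\frac{\Smax}2+\frac{B\delta}\lambda+(\kappa+1)\eta_1B.
\]

\begin{lemma}\label{lem:intercept}
$|b_t|\le M$ for every $t\ge1$.
\end{lemma}
\begin{proof}
Put $k_0=\tilde k(0)\in[0,\kappa]$. For $x\in\cX$ with $\norm x\le D$, we have $|k_0-k(X_t,x)|\le\delta$. By \eqref{eq:c} and \eqref{eq:f}, the quantity $q_t(x)=k_0b_t-f_t(x)$ satisfies $q_1(x)=k_0b_1$ and
\begin{align}
q_{t+1}(x)=(1-\lambda\eta_t)q_t(x)+\lambda\eta_t\left(k_0b_t+\frac{(L_t-\alpha)(k_0-k(X_t,x))}\lambda\right).
\label{eq:q}
\end{align}
Clearly $|b_1|\le M$. Suppose that $|b_i|\le M$ for all $i\le t$. Since \eqref{eq:q} is a convex combination, $|q_t(x)|\le k_0M+B\delta/\lambda$ for all such $x$. If $b_{t+1}>M$, then $b_t>M-\eta_1B$, and so
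\[
g_t(X_t)-\frac{\Smax}2=(1+k_0)b_t-q_t(X_t)>M-(1+k_0)\eta_1B-\frac{B\delta}\lambda\ge\frac{\Smax}2.
\]
The prediction set is then $\cY$. Thus $L_t\le\alpha$ and $b_{t+1}\le b_t\le M$, a contradiction. Symmetrically, $b_{t+1}<-M$ would give $g_t(X_t)<0$. The set would be empty, so that $L_t\ge\alpha$ and $b_{t+1}\ge b_t\ge-M$, again a contradiction.
\end{proof}

By \eqref{eq:c}, $L_t-\alpha=(b_{t+1}-b_t)/\eta_t$. Summation by parts and Lemma~\ref{lem:intercept} give
\[
\left|\sum_{t=1}^T(L_t-\alpha)\right|=\left|\frac{b_{T+1}}{\eta_T}-\frac{b_1}{\eta_1}-\sum_{t=2}^Tb_t\left(\frac1{\eta_t}-\frac1{\eta_{t-1}}\right)\right|\le\frac{2M}{\eta_T}.
\]
Dividing by $T$ yields \eqref{eq:det}. \qed

\end{document}
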